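\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\biboptions{sort&compress}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Kd}{\mathsf{K}}

\begin{document}

\begin{frontmatter}

\title{Competing Time Delays and the Synchronizability of Hubs in Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large a hub a noisy, linearly coupled network can contain and still synchronize, given a uniform local delay $\tau_{\rm o}$ and a uniform transmission delay $\tau_{\rm tr}$. We consider undirected weighted networks whose degrees are not all equal. Without transmission delay, the largest degree must obey $k_{\max}\tau_{\rm o}<\pi/2$. For every $\tau_{\rm tr}>0$ we find the exact value of $k_{\max}\tau_{\rm o}$ at which synchronizable networks first cease to exist. It depends on the arithmetic of the ratio of the delays. In particular, suitably weighted networks can synchronize with arbitrarily large hubs if and only if $\tau_{\rm o}$ is an integer multiple of $\tau_{\rm tr}$. We also show that large hubs are costly: for fixed delays, $k_{\max}$ is at most polylogarithmic in the network size, and the fluctuations of the hub grow at least doubly exponentially in a power of its degree.
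\end{abstract}

\end{frontmatter}

\section{Introduction}

A node that reacts strongly to outdated information overcorrects, and its oscillations can spread through an entire network. Time delays therefore limit the total coupling, or weighted degree, that a node can sustain. For linear coordination on an undirected network with a single delay $\tau_{\rm o}$, the limit is well understood \cite{Saber2004,Hunt2010}. The largest Laplacian eigenvalue must stay below $\pi/2\tau_{\rm o}$, so a single node with degree $k_{\max}\geq\pi/2\tau_{\rm o}$ destroys synchronization, however the rest of the network is built.

Hunt, Korniss, and Szymanski \cite{Hunt2011} distinguished the local delay $\tau_{\rm o}$, spent on processing and execution, from the transmission delay $\tau_{\rm tr}$. For two nodes they found that the local delay dominates: as $\tau_{\rm tr}$ goes from zero to infinity, the critical value of $k_{\max}\tau_{\rm o}$ merely drops from $\pi/4$ to $1/2$. When all nodes have the same total coupling, larger networks separate into scalar modes, whose reentrant phase boundaries were mapped numerically in Ref.~\cite{Hunt2012}. For unequal degrees this separation fails. Sufficient conditions for consensus with both delays are available \cite{Tian2008,Continelli2026}, and an approximate master stability analysis has recently shown that optimized heterogeneous networks can be more stable with a small coupling delay than without one \cite{Barioni2026}. We are not aware of any result on how far the limit $\pi/2$ can be moved.

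In this Letter, we ask whether the local delay still dominates when the network may be chosen freely. The neighbors of a hub return its own past state to it, shifted in phase by the transmission delay, and these echoes might cancel its unstable oscillations. Among undirected weighted networks with unequal degrees, we show that the cancellation can be arranged for every hub degree up to an explicit threshold, and that no network achieves it at the threshold. The threshold is infinite precisely when $\tau_{\rm o}/\tau_{\rm tr}$ is an integer.

Two ideas from other fields enter. The obstruction at the threshold is a relative of the resonance limitations of delayed feedback control. De Wolff and Schneider \cite{deWolff2021} proved such a limitation for gain matrices that have real spectrum and commute with the Jacobian; here the matrices do not commute, and the feedback does not vanish at the resonance. The construction below the threshold uses the fact that large matrices with a single eigenvalue can be close to Hermitian ones with a broad spectrum \cite{Kahan1973,Herrero1974,Berg1975}. Our task is to realize this effect with nonnegative symmetric weights and one transmission delay.

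\section{A Network Model with Local and Transmission Delays}

The state variables of the $N$ nodes evolve according to
\begin{equation}
\partial_t h_i(t)=-\sum_j C_{ij}\,[h_i(t-\tau_{\rm o})-h_j(t-\tau_{\rm o}-\tau_{\rm tr})]+\eta_i(t)\;,
\label{model}
\end{equation}
with zero-mean noise, $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$, and $h_i(t)=0$ for $t\leq0$. The network is finite and connected, with $C_{ij}=C_{ji}\geq0$ and $C_{ii}=0$. The degree of node $i$ is $k_i=\sum_jC_{ij}$. The network is \emph{synchronizable} if all fluctuations $\langle(h_i-\bar h)^2\rangle$ about the mean $\bar h=\sum_ih_i/N$ have finite limits as $t\to\infty$.

Throughout, \emph{networks are assumed to be irregular}, i.e., the $k_i$ are not all equal. (In a regular network the mean decouples and can run away without affecting the fluctuations about it. That case reduces to the scalar modes of Ref.~\cite{Hunt2012}.) Both delays are positive, and we write
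\begin{equation}
r=\frac{\tau_{\rm o}}{\tau_{\rm tr}}\;,\qquad
\gamma=\frac{\tau_{\rm o}}{\tau_{\rm o}+\tau_{\rm tr}}=\frac{r}{1+r}\;.
\end{equation}
For a given $r$, we call $K$ \emph{attainable} if some synchronizable network has $k_{\max}\tau_{\rm o}=K$. In all derivations we set $\tau_{\rm o}=1$.

The fundamental matrix $\Phi(t)$ of Eq.~(\ref{model}) has the Laplace transform $e^sM(s)^{-1}$, where
\begin{equation}
M(s)=\Kd-uC-\Lambda\;,\qquad \Lambda=-se^s\;,\qquad u=e^{-s/r}\;,
\label{M}
\end{equation}
and $\Kd={\rm diag}(k_i)$. Since $\Kd\pm C$ are positive semidefinite, for each unit vector $v$ the real numbers $k=v^\dagger\Kd v$ and $b=v^\dagger Cv$ satisfy
\begin{equation}
0<k\leq k_{\max}\;,\qquad |b|\leq k\;.
\label{range}
\end{equation}

\emph{The network is synchronizable if and only if $\det M(s)\neq0$ for all $s\neq0$ with $\re s\geq0$.} To see this, let $\Pi$ be the orthogonal projection that removes the uniform vector $\mathbf 1$. Then $\langle(h_i-\bar h)^2\rangle_\infty=2D\sum_j\int_0^\infty(\Pi\Phi)_{ij}^2\,dt$, and the Cauchy--Schwarz inequality gives
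\begin{equation}
\langle(h_i-\bar h)^2\rangle_\infty\geq4D\,(\re s)\,\bigl|e^s(\Pi M^{-1})_{ij}\bigr|^2\;,\qquad \re s>0\;.
\label{CS}
\end{equation}
In a synchronizable network, $\Pi M^{-1}$ therefore has no pole in $\re s\geq0$, and every null vector of $M$ there is a multiple of $\mathbf 1$. But $M\mathbf 1=0$ means $k_i(1-u)=\Lambda$ for all $i$, which by irregularity forces $\Lambda=0$, i.e., $s=0$. Conversely, $M(0)$ is the Laplacian and $\mathbf 1^TM'(0)\mathbf 1>0$, so the pole at $s=0$ is simple, with residue proportional to $\mathbf 1\mathbf 1^T$. If there is no other pole in $\re s\geq0$, then $\Pi\Phi$ decays exponentially, by the spectral decomposition for retarded equations \cite{Hale1993}.

A node of degree $k$ with motionless neighbors has the characteristic equation $\Lambda(s)=k$, and is stable exactly for $0<k<\pi/2$. On the half-plane $\re\Lambda>1/e$, the inverse of $\Lambda(s)$ consists of analytic branches $s_n(\Lambda)$, $n=0,1,\dots$, and their mirror images in the real axis \cite{Corless1996}. For real $k$ they are parametrized by $y\in(2\pi n,2\pi n+\pi)$ as
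\begin{equation}
s_n(k)=-y\cot y+iy\;,\qquad k=\kappa(y)\equiv\frac{y}{\sin y}\,e^{-y\cot y}\;.
\label{branch}
\end{equation}
The function $\kappa$ increases on each such interval, and $\re s_n(k)\geq0$ exactly for $k\geq\kappa_n\equiv\pi/2+2\pi n$.

We call the root $s_n(k)$ \emph{resonant} if its real part is nonnegative and $u$ is real there, so that the transmission delay is a whole number of half periods. The resonant frequencies form the set
\begin{equation}
\mathcal Y(r)=\bigl\{\,y=j\pi r:\ j=1,2,\dots,\ \ y\bmod2\pi\in[\pi/2,\pi)\,\bigr\}\;.
\end{equation}
The smallest degree with a resonant root is
\begin{equation}
K_{\rm c}(r)=\min_{y\in\mathcal Y(r)}\ \frac{y}{\sin y}\,e^{-y\cot y}\;,
\label{Kc}
\end{equation}
with $K_{\rm c}=\infty$ if $\mathcal Y(r)$ is empty. Otherwise the minimum exists, since $\kappa(y)\geq y$ on $\mathcal Y(r)$. Our main results are the following.

\begin{itemize}
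\item[(A)] \emph{Every $K$ with $0<K<K_{\rm c}(r)$ is attainable.}
\item[(B)] \emph{Let $y\in\mathcal Y(r)$. No $K$ with $\kappa(y)\leq K<\kappa(y)/\cos(\pi\gamma/2)$ is attainable. If, in addition,
\begin{equation}
-y\cot y\geq r\ln(1+1/r)\;,
\label{deep}
\end{equation}
then no $K\geq\kappa(y)$ is attainable.}
\item[(C)] \emph{If $r$ is an integer, every $K>0$ is attainable. Otherwise the attainable values are bounded.}
\end{itemize}
Thus $K_{\rm c}(r)$, when finite, is exactly the smallest unattainable value. We prove (B) in the next section and (A) in \ref{app_construction}.

Statement (C) follows from these two. For integer $r$, the set $\mathcal Y(r)$ is empty. If $2r$ is an odd integer, $\mathcal Y(r)$ is an arithmetic progression on which $\kappa(y)=y$, so the excluded intervals in (B) eventually overlap and cover a half-line. In all other cases $e^{i\pi r}$ has order $3$, order at least $5$, or infinite order. Then $j\pi r\bmod2\pi$ falls infinitely often into a closed subinterval of $(\pi/2,\pi)$. Along these resonances $-y\cot y\to\infty$, so Eq.~(\ref{deep}) eventually holds.

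\section{Breakdown of Synchronization at the Resonances}

Let $s^*=x^*+iy^*=s_n(k^*)$ be resonant, and suppose that a network with $k_{\max}\geq k^*$ is synchronizable. Then $H(s)=M(s)/\Lambda(s)$ is invertible in the quadrant $\re s\geq0$, $\im s>0$. We will reach a contradiction by finding a loop in this quadrant along which $\det H$ winds around zero.

The matrix $M(s^*)$ is real and symmetric and has the diagonal entry $k_{\max}-k^*\geq0$. Hence $H(s^*)$ has $N_+\geq1$ positive eigenvalues, and its other eigenvalues are negative. For $s=x+iy$ in the quadrant, set
\begin{equation}
\vartheta=y-y^*+\arg s-\arg s^*\;,\qquad \phi=(y-y^*)/r\;,
\end{equation}
so that $\Lambda=|\Lambda|e^{i\vartheta}$ and $u=\pm|u|e^{-i\phi}$. By Eq.~(\ref{range}), every eigenvalue $\mu$ of $H(s)$ satisfies
\begin{equation}
(1+\mu)\,|\Lambda|\,e^{i\vartheta}=k-\beta e^{-i\phi}\;,\qquad 0<k\leq k_{\max}\;,\quad|\beta|\leq k|u|\;,
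\label{mu}
\end{equation}
with $\beta$ real. Call $s$ \emph{free} if $H(s)$ has no eigenvalue in $[0,\infty)$. All points with $|\Lambda|>2k_{\max}$ are free.

Our first path is the half-line $y=y^*$, $x>x^*$. There $\phi=0$ and $-\pi/2<\vartheta<0$, so Eq.~(\ref{mu}) gives $\mu=-1$ or $\im\mu>0$. The path is free, and along it the $N_+$ positive eigenvalues leave the real axis upward.

Suppose that there is a second path from $s^*$ to $x=+\infty$, free except at $s^*$, along which these eigenvalues leave the axis downward. Join the two paths by a vertical segment far to the right. On the resulting loop, with $s^*$ removed, the sum of the arguments of the eigenvalues, each taken in $(0,2\pi)$, is a continuous argument of $\det H$. It starts at $\pi(N-N_+)$ and ends at $\pi(N-N_+)+2\pi N_+$. This is impossible for a function without zeros in a convex set. It remains to find the second path in the two situations of (B).

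First assume Eq.~(\ref{deep}), which says that $|u(s^*)|\leq\gamma$. Follow the ray $\arg s=\arg s^*$ outward until $\vartheta=\pi/2$, and then follow the curve $\vartheta=\pi/2$ to the right. (This curve is a graph over $x$, because $\partial_y\vartheta\geq1$.) Along the path $|u|\leq\gamma$. On the ray $\vartheta=r\phi$, and
\begin{equation}
\bigl|\arg(k-\beta e^{-i\phi})\bigr|\leq\sum_{m\geq1}\frac{\gamma^m}{m}|\sin m\phi|<\frac{\gamma}{1-\gamma}\,\phi=\vartheta\;.
\end{equation}
On the curve, the same argument is less than $\pi/2=\vartheta$ in modulus, since $|\beta|<k$. By Eq.~(\ref{mu}), $\im\mu<0$ for all eigenvalues on the whole path, as required.

Next assume $k_{\max}<k^*/\cos\Delta$, where $\Delta=\pi\gamma/2$. The branch $s_n$ has finitely many resonant points. We replace $s^*$ by the last one at which $M$ has a positive eigenvalue. This does not decrease $k^*$, so the assumption persists, and all later resonant points of the branch are free. Multiplying Eq.~(\ref{mu}) by $e^{i\phi}$ and taking imaginary parts eliminates $\beta$,
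\begin{equation}
|\Lambda|\,\im\bigl[(1+\mu)e^{i(\vartheta+\phi)}\bigr]=k\sin\phi\;.
\label{elim}
\end{equation}
Hence $\im[\mu e^{i(\vartheta+\phi)}]<0$ wherever
\begin{equation}
|\Lambda|\sin(\vartheta+\phi)>k_{\max}\sin\phi>0\;.
\label{barrier}
\end{equation}
Such points are free. If also $0<\vartheta+\phi<\pi/2$, then eigenvalues with $\re\mu>0$ have $\im\mu<0$.

We follow the ray $\arg s=\arg s^*$ until $y=y^*+\Delta$, where $\phi=\pi/2-\Delta$. On the ray $|\Lambda|\geq k^*$ and $\vartheta+\phi=(1+r)\phi$. The ratio $\sin[(1+r)\phi]/\sin\phi$ decreases to $1/\cos\Delta$, so Eq.~(\ref{barrier}) holds.

We then move horizontally to the right as long as $\vartheta>0$. With $\alpha=\arg s^*-\arg s$, we have $\sin(\vartheta+\phi)=\cos\alpha$ and $\sin\phi=\cos\Delta$. The projection $|s|\cos\alpha$ of $s$ on the direction of $s^*$ is at least $|s^*|$, and $x\geq x^*$. Therefore $|\Lambda|\cos\alpha\geq k^*$, and Eq.~(\ref{barrier}) still holds.

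If $\vartheta$ stays positive, the path is complete. If it reaches zero, we are back on the branch $s_n$, at a real $\Lambda>k_{\max}$, and we follow the branch to $\Lambda=+\infty$. There Eq.~(\ref{elim}) excludes $\mu\geq0$ unless $\sin\phi=0$. The points with $\sin\phi=0$ are the later resonant points, which are free. This proves (B).

\section{Network Size and Steady-State Fluctuations}

Even when large hubs can be synchronized, they require a very large and very noisy network.

\begin{itemize}
\item[(D)] \emph{For each $r>0$ there are constants $c,K_1>0$ such that every synchronizable network with $K=k_{\max}\tau_{\rm o}\geq K_1$ satisfies
\begin{equation}
N\geq e^{c\xi}\;,\qquad
\langle(h_i-\bar h)^2\rangle_\infty\geq D\tau_{\rm o}\exp\bigl(e^{c\xi}\bigr)\;,\qquad
\xi=\Bigl(\frac{K}{\ln K}\Bigr)^{1/r},
\label{cost}
\end{equation}
where $i$ is any node of maximal degree.}
\end{itemize}

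The proof is a Phragm\'en--Lindel\"of argument. Take $K$ large, and regard $M$ as a function of $\Lambda$ on the disk $|\Lambda-K|\leq3K/4$, through $s=s_0(\Lambda)=\ln K-\ln\ln K+O(1)$. There $\re s\geq1$, so $M^{-1}$ is analytic. Moreover $|u|=O(1/\xi)$ and $\|C\|_2\leq K$, so $\|uC\|_2\leq\ell/81$ with $\ell=c_1K/\xi$. The positive constants $c_1,c_2,c_3$ depend only on $r$.

Consider the rectangle $K/2\leq\re\Lambda\leq K+\ell$, $|\im\Lambda|\leq\ell$, and the functions
\begin{equation}
F(\Lambda)=(\Pi M^{-1})_{ii}-\frac{1-1/N}{K-\Lambda}\;,\qquad
\Psi(\Lambda)=\exp\bigl(-e^{(K-\Lambda)/\ell}\bigr)\;.
\end{equation}
By the residue theorem, $|\oint F\Psi\,d\Lambda|=2\pi(1-1/N)/e>1.1$. On the top, right, and bottom sides $\|(\Kd-\Lambda)^{-1}\|_2\leq1/\ell$, so the Neumann series gives $|F|\leq1/(80\ell)$. Throughout the rectangle $|\Psi|\leq\exp(-\frac12e^{(K-\re\Lambda)/\ell})$, and the integral of $|\Psi|$ over these three sides is at most $8\ell$. They contribute at most $0.1$, so the left side contributes at least $1$.

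At some point $\Lambda_1$ of the left side we must then have $|F|\geq(2\ell)^{-1}\exp(\frac12e^{K/2\ell})$, and hence
\begin{equation}
\bigl|(\Pi M^{-1})_{ii}\bigr|\geq\exp\bigl(e^{c_2\xi}\bigr)\;.
\label{big}
\end{equation}
Together with Eq.~(\ref{CS}), this is the bound on the fluctuations.

For the size, note that $\|M\|_2\leq3K$ on the disk. Thus $G=\ln[(3K)^N/|\det M|]$ is nonnegative and harmonic, and $\ln\|M^{-1}\|_2\leq G$. At $\Lambda=K+iK/2$ all singular values of $M$ exceed $K/3$, so $G\leq N\ln9$ there. Harnack's inequality gives $G(\Lambda_1)\leq c_3N$. By Eq.~(\ref{big}), $c_3N\geq e^{c_2\xi}$, which completes the proof of (D).

\section{Discussion and Summary}

Table~\ref{tab} shows how sharply the threshold depends on the ratio of the two delays. For $\tau_{\rm tr}=2\tau_{\rm o}$ it keeps its classical value $\pi/2$. For $\tau_{\rm tr}=3\tau_{\rm o}/2$, synchronizable networks exist if and only if
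\begin{equation}
k_{\max}\tau_{\rm o}<\frac{4\pi}{3\sqrt3}\,e^{2\pi/(3\sqrt3)}\approx8.10\;.
\end{equation}
For $\tau_{\rm tr}=\tau_{\rm o}$ there is no limit at all.

\begin{table}[t]
\centering
\begin{tabular}{c|cccccc}
$\tau_{\rm o}/\tau_{\rm tr}$ & $1/2$ & $2/3$ & $1$ & $4/3$ & $3/2$ & $2$\\ \hline
minimizing $y$ & $\pi/2$ & $2\pi/3$ & none & $8\pi/3$ & $9\pi/2$ & none\\
$K_{\rm c}$ & $1.57$ & $8.10$ & $\infty$ & $1.22\times10^3$ & $14.1$ & $\infty$
\end{tabular}
\caption{The threshold of Eq.~(\ref{Kc}). For the ratios $2/3$ and $4/3$ the minimizing resonance obeys Eq.~(\ref{deep}), so the attainable values are exactly $0<K<K_{\rm c}$.}
\label{tab}
\end{table}

The two limiting cases differ markedly. When $\tau_{\rm tr}\gg\tau_{\rm o}$, there is a resonance within $\pi r$ of $y=\pi/2$, and $K_{\rm c}=\pi/2+O(\tau_{\rm o}/\tau_{\rm tr})$. When $\tau_{\rm tr}\ll\tau_{\rm o}$, the threshold is large, since always $K_{\rm c}\geq\pi r$. In the original variables, every degree $k_{\max}<\pi/\tau_{\rm tr}$ occurs in some synchronizable network, however long the local delay. In this sense the dominance of the local delay found for two nodes \cite{Hunt2011} does not extend to networks tailored to the delays.

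The fragility of scale-free networks \cite{Hunt2010} does survive. By Eq.~(\ref{cost}), for fixed delays synchronizable networks have $k_{\max}\tau_{\rm o}=O((\ln N)^r\ln\ln N)$. No uniform transmission delay can therefore rescue a family of irregular networks whose largest weighted degree grows as a power of $N$.

In summary, for irregular undirected weighted networks with uniform delays, we have found the first unattainable hub degree for every delay ratio, and identified the integer ratios as the only ones that allow unbounded hubs. Some questions remain. When the minimizing resonance violates Eq.~(\ref{deep}), we have not excluded further bounded windows of attainable values at or above $K_{\rm c}/\cos(\pi\gamma/2)$. Our construction uses finely tuned weights, so (A) makes no claim about unweighted networks, although (B) and (D) apply to them. Finally, we do not know whether the rates in Eq.~(\ref{cost}) are optimal.

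\appendix

\section{Synchronizable Networks Below the Threshold}
\label{app_construction}

Here we prove (A). The network consists of a core containing the hub, a path of low-degree nodes attached to each core node, and many weakly coupled leaves. For a matrix $X$, let $\|X\|$ be the largest of its absolute row and column sums. This norm is submultiplicative and invariant under transposition.

\subsection{Completing the degrees with leaves}

It suffices to find a symmetric nonnegative $C$ with zero diagonal, and numbers $k_i>\sum_jC_{ij}$ with maximum $K$, such that ${\rm diag}(k_i)-uC-\Lambda$ is invertible for all $\re s\geq0$. Indeed, keep a connected component containing a node with $k_i=K$. Attach to each node $m$ leaves by links of weight $d_i/m$, where $d_i=k_i-\sum_jC_{ij}$. For large $m$ this is a connected irregular network with $k_{\max}=K$. We check that it has no nonzero root in $\re s\geq0$.

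Choose $\delta>0$, depending only on $r$, such that $\re u>0$, $\re[(1-u)/s]>0$, and $\re e^s>|\Lambda|/r$ for $0<|s|<\delta$. A root with $0<|s|<\delta$ and $\re s\geq0$ would give $k-bu=\Lambda$, with $k,b$ as in Eq.~(\ref{range}), i.e.,
\begin{equation}
e^s+\frac{k-b}{s}+b\,\frac{1-u}{s}=0\;.
\end{equation}
For $b\geq0$ the left side has positive real part. For $b<0$ we have $|b|\leq k\leq\re(k-bu)\leq|\Lambda|$ and $|(1-u)/s|\leq1/r$, so the real part is again positive. There is thus no such root.

For $|s|\geq\delta$ and $\re s\geq0$ we have $|\Lambda|\geq\delta$. Eliminating the leaves changes the diagonal entries by $-u^2d_i^2/(d_i-m\Lambda)$, which is $O(1/m)$ uniformly. The inverse of the original matrix is bounded in $\re s\geq0$, so invertibility persists for large $m$.

For $K<\pi/2$, a single node with $C=0$ meets the requirement. From now on we fix $r$ and $K$ with $\pi/2\leq K<K_{\rm c}(r)$.

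\subsection{Echoes with arbitrary phases}

Let $n=0,\dots,n_*$ label the branches with $\kappa_n\leq K$. For $0<\rho<1/4$, let $U$ be the closed $\rho$-neighborhood of $[1,K]$ in the complex plane. Let $\Omega$ be the union of the disjoint sets $\Omega_n=s_n(U)$, $n\leq n_*$. We say that branch $n$ is \emph{active} at $k\in[1,K]$ if $k\geq\kappa_n-\rho$. Fix $\rho$ so small that
\begin{itemize}
\item[(i)] $u(s_n(k))$ is not real whenever $n$ is active at $k$;
\item[(ii)] if $\re s\geq0$ and $\Lambda(s)\in U$, then $s$ or its conjugate lies in $\Omega$.
\end{itemize}
Property (i) holds for small $\rho$ because $K<K_{\rm c}$. For (ii), the points in question form a compact set, which shrinks as $\rho\to0$ to the arcs $s_n([\kappa_n,K])$ and their mirror images.

Let $J$ be the adjacency matrix of a path with $Q$ nodes. Give its links the weight $\theta$ and its nodes the degree $1/4$, and define
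\begin{equation}
g=(\tfrac14-\Lambda-\theta uJ)^{-1}\;,\qquad
\chi=\Lambda+\theta^2u^2g_{11}\;,\qquad
\psi_q=2\theta u^2g_{1q}\;.
\end{equation}
For small $\theta$, the matrix $g$ is analytic and bounded, uniformly in $\theta$, both on $\Omega$ and in $\re s\geq0$. As $\theta\to0$, uniformly on $\Omega$,
\begin{equation}
\chi=\Lambda+O(\theta^2)\;,\qquad
\frac{\psi_q}{2\theta^q}\to u\left(\frac{u}{1/4-\Lambda}\right)^{q}.
\label{limit}
\end{equation}
For small $\theta$ and all $k\in[1,K]$, we therefore have $|k-\chi|\geq\rho/2$ on the boundary of $\Omega_n$. By Rouch\'e's theorem, $k-\chi$ has exactly one zero $\sigma_n(k)$ in $\Omega_n$. It is simple and tends to $s_n(k)$ uniformly as $\theta\to0$.

We claim that $Q$ can be fixed so that, for every sufficiently small $\theta$, every $k\in[1,K]$, and arbitrary complex numbers $\zeta_n$, the equations
\begin{equation}
\sum_{q=1}^Qp_q\,\psi_q(\sigma_n(k))=\zeta_n\qquad(n\ \mbox{active at}\ k)
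\label{interp}
\end{equation}
have a solution with all $p_q\geq0$. Moreover, $p$ can be chosen as a Lipschitz function of $\zeta$, with $p(0)=0$ and a Lipschitz constant independent of $k$.

To prove this, fix $k$, and for active $n$ put $u_n=u(s_n(k))$ and $\omega_n=u_n/(1/4-k)$. By (i), the $\omega_n$ are not real. Their moduli are distinct, because $|s|e^{\re s}=k$ determines a root in the upper half-plane from its real part. Suppose that the convex cone generated by the vectors $(u_n\omega_n^q)_n$, $q\geq1$, is not the whole space. Then it lies in a real half-space, so $\re\sum_na_n\omega_n^q\geq0$ for all $q$, with some $a_n$ not all zero. Take the term with $a_n\neq0$ and the largest $|\omega_n|$. The bounded sequence $\re[a_n(\omega_n/|\omega_n|)^q]$ has mean zero and mean square $|a_n|^2/2$, so it falls below a negative constant infinitely often. The other terms are exponentially smaller, which gives a contradiction.

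Hence the convex hull of finitely many of these vectors contains a ball around the origin. Under small perturbations of the vectors it still contains a ball of half the radius. No additional branch is active in a small neighborhood of $k$. By compactness of $[1,K]$ and Eq.~(\ref{limit}), one $Q$ works for all $k$ and all small $\theta$. For fixed $\theta$, the right-hand sides with a single nonzero entry $\pm1$ or $\pm i$ have nonnegative solutions bounded uniformly in $k$. Combining these solutions, with the positive and negative parts of $\re\zeta_n$ and $\im\zeta_n$ as coefficients, proves the claim.

\subsection{Choosing the weights}

Let $\epsilon=(K-1)/L$, with $L$ a large integer. In \ref{app_matrices} we construct a diagonal matrix $\Kd_0$ with entries $K=k_1\geq k_2\geq\dots\geq1$, and complex symmetric matrices $B_n=B_n^T$, $n\leq n_*$, with the following property.
\begin{itemize}
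\item[(iii)] $\|B_n\|\leq4\epsilon$, and $B_n$ vanishes outside the block formed by the indices $i$ for which $n$ is active at $k_i$. On this block, $\Kd_0+B_n$ has a single eigenvalue, which lies in $[\kappa_n-\rho,\kappa_n-\rho+\epsilon)$.
\end{itemize}
The entries of $\Kd_0$ are the degrees of the core nodes. Below, the constants in $O(\epsilon)$ may depend on $r,K,\rho,Q,\theta$, but not on the size of the core.

Give each core node $j$ its own copy of the path. Link core node $i$ to the $q$th node of the path of $j$ with weight $\theta\delta_{q1}\delta_{ij}+(W_q)_{ij}$, where the symmetric nonnegative matrices $W_q$ are still to be chosen. Eliminating the paths leaves the Schur complement
\begin{equation}
S=A-\sum_q\psi_qW_q-u^2\sum_{q,q'}g_{qq'}W_qW_{q'}\;,\qquad A=\Kd_0-\chi\;.
\label{S}
\end{equation}
We will choose the $W_q$ so that, on each $\Omega_n$, the echoes have exactly the effect of $B_n$ on the active block.

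We work with matrices whose entries are continuous on $\Omega$ and analytic in its interior. In $\|X\|$, each entry is now measured by its supremum on $\Omega$. Every symmetric $X$ of this kind can be divided by $A$ with remainder, in the manner of Weierstrass:
\begin{equation}
X=AY+Y^TA+\sum_q\psi_qW_q+Z\;.
\label{division}
\end{equation}
For $i\leq j$, let $(W_q)_{ij}=(W_q)_{ji}=p_q$ solve Eq.~(\ref{interp}) with $k=k_i$ and $\zeta_n=X_{ij}(\sigma_n(k_i))$. Put $f=X_{ij}-\sum_qp_q\psi_q$, and let $Z_{ij}=Z_{ji}$ equal the constant $f(\sigma_n(k_i))$ on $\Omega_n$. Let $Y$ be upper triangular, with $Y_{ij}=(f-Z_{ij})/(k_i-\chi)$ for $i<j$ and half of this quotient for $i=j$. The quotient is analytic, and by the maximum principle it is bounded by $(4/\rho)\sup|f|$.

This construction acts entry by entry. Therefore $Y$, $Z$, and the $W_q$ are Lipschitz functions of $X$ that vanish at $X=0$, with constants independent of the size of the core. On $\Omega_n$, the entry $Z_{ij}$ vanishes unless $n$ is inactive at both $k_i$ and $k_j$.

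Let $B$ equal $B_n$ on $\Omega_n$, so that $\|B\|\leq4(n_*+1)\epsilon$. By Eqs.~(\ref{S}) and (\ref{division}), the identity
\begin{equation}
S=(I+Y)^T(A+B+Z)(I+Y)\qquad\mbox{on }\Omega
\label{factor}
\end{equation}
is equivalent to $X=-B-R(X)$, where
\begin{align}
R(X)={}&u^2\sum_{q,q'}g_{qq'}W_qW_{q'}+Y^TAY\nonumber\\
&+Y^T(B+Z)+(B+Z)Y+Y^T(B+Z)Y\;.
\end{align}
The matrix $R(X)$ is symmetric, and $R(0)=0$. On the ball $\|X\|\leq8(n_*+1)\epsilon$, each term has at least two factors of size $O(\epsilon)$, so $R$ has Lipschitz constant $O(\epsilon)$. For small $\epsilon$, the map $X\mapsto-B-R(X)$ is a contraction of this ball into itself. Its fixed point gives Eq.~(\ref{factor}), with $Y$, $Z$, and the $W_q$ all of size $O(\epsilon)$.

For small $\theta$ and $\epsilon$, the link weights at every node add up to less than its prescribed degree, so the leaves can be added. It remains to show that $S$ is invertible in $\re s\geq0$. Suppose that $\det S(s)=0$ there. Since $S$ differs from $\Kd_0-\Lambda$ by $O(\theta^2)+O(\epsilon)$, we have $\Lambda(s)\in U$. By (ii) and conjugation symmetry, we may assume $s\in\Omega_n$.

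As $I+Y$ is invertible, Eq.~(\ref{factor}) shows that $\chi(s)$ is an eigenvalue of $\Kd_0+B_n+Z$. This matrix is block diagonal. Its active block is described by (iii), and its inactive block is within $O(\epsilon)$ of a diagonal matrix with entries in $[1,\kappa_n-\rho)$. Hence $\Lambda(s)$ is within $O(\theta^2)+O(\epsilon)$ of the interval $[1,\kappa_n-\rho]$. But $\re s_n(\Lambda)<0$ on a neighborhood of this interval that depends on neither $\theta$ nor $\epsilon$. Choosing first $\theta$ and then $\epsilon$ small gives a contradiction, which proves (A).

\section{Nearly Diagonal Matrices with a Single Eigenvalue}
\label{app_matrices}

We first construct a nilpotent matrix close to a diagonal one. We use Berg's gradual exchange technique \cite{Berg1975}, keeping track of row and column sums.

On $\mathbb C^{m+1}$, with coordinates $l=0,\dots,m$ and $m\geq2$, let $P={\rm diag}(l/m)$. Let $P_{\rm e}$ act on each pair $\{l,l+1\}$ with even $l<m$ as $l/m$ times the rotation by $\pi/2m$, and as $P$ on any unpaired coordinate. Define $P_{\rm o}$ in the same way with odd $l$. Both differ from $P$ by less than $3/m$ in the spectral norm.

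The product $P_{\rm o}^mP_{\rm e}^m$ is a weighted permutation matrix. Its permutation contains each adjacent transposition once, and is therefore a single cycle. At least one weight is zero, so the product is nilpotent, as are all cyclic rearrangements of its $2m$ factors.

On $2m$ cyclically arranged copies of $\mathbb C^{m+1}$, let $X$ map each copy to the next, by $P_{\rm e}$ for the first $m$ copies and by $P_{\rm o}$ for the others. The diagonal blocks of $X^{2m}$ are the rearrangements above, so $X$ is nilpotent. Let $E$ be defined likewise with $P$ at every step. After a unitary Fourier transform in the copy index, $E$ is diagonal, with entries in the closed unit disk, one of which equals $1$. Each row and column of $X-E$ then has at most $6m$ nonzero entries and Euclidean norm below $3/m$. Thus
\begin{equation}
\|X-E\|\leq3\sqrt{6/m}\;.
\label{berg}
\end{equation}

Now call the numbers $K-l\epsilon$, $l=0,\dots,L$, \emph{levels}, and take two levels $k^-<k^+$. The function
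\begin{equation}
f(z)=k^--\epsilon\ln(1-az)\;,\qquad a=1-e^{-(k^+-k^-)/\epsilon}\;,
\end{equation}
has $f(0)=k^-$ and $f(1)=k^+$. On the closed unit disk it obeys $|\im f|\leq\pi\epsilon/2$ and $k^--\epsilon\leq\re f\leq k^+$. Its power series has radius of convergence $1/a>1$, so Eq.~(\ref{berg}) gives $\|f(X)-f(E)\|\leq\epsilon/2$ for large $m$. The only eigenvalue of $F=f(X)$ is $k^-$. The matrix
\begin{equation}
T=\frac{F+F^T}{2}\otimes I_2+\frac{F-F^T}{2}\otimes\begin{pmatrix}0&i\\-i&0\end{pmatrix}
\end{equation}
is symmetric, similar to $F\oplus F^T$, and within $\epsilon$ of the diagonal matrix $f(E)\otimes I_2$. In the latter, keep one entry equal to $k^+$ and round all others to the nearest level in $[k^-,k^+)$. This changes each entry by less than $3\epsilon$. We obtain a symmetric \emph{block} with the single eigenvalue $k^-$, within $4\epsilon$ of a diagonal matrix that contains $k^+$ once and otherwise only levels in $[k^-,k^+)$.

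Fix one block for each pair of levels, and let $\nu-1$ be the largest block size. Let $\Kd_0$ contain the level $K-l\epsilon$ exactly $\nu^l$ times. For a given $n$, let $k^-$ be the lowest level at which $n$ is active. Go through the levels above $k^-$ from the top. Each index not yet used becomes the top entry of a new block with eigenvalue $k^-$, which is filled with unused indices from lower levels.

These never run out: fewer than $\nu^l/(\nu-1)$ blocks start above the level $K-l\epsilon$, and each takes at most $\nu-1$ indices from it. The indices left over at level $k^-$ form blocks of size one. Subtracting the corresponding entries of $\Kd_0$ from the direct sum of all blocks, and extending by zero, gives a matrix $B_n$ with property (iii).

\end{document}
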